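# Decentralized Generalized Linear Models with Shared Features: Optimal Trade-off between Iterations and Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agafonov et al. implement decentralized Cubic Newton for generalized linear models by sharing the feature vectors once and then exchanging a few numbers per sample. Their iteration count stays polynomial in $1/\varepsilon$ or in the condition number. We determine how far it can be reduced when all nodes know the features and the losses are private. Let the margins be bounded by $\rho$ on the feasible set, and let the losses be convex and $G$-Lipschitz. For every $b$ above an absolute constant, the best worst-case error after $N$ all-to-all exchanges, averaging $b$ bits per sample per exchange, is $G\rho\,b^{-\Theta(N)}$. Thus $O(\log(G\rho/\varepsilon))$ iterations and $O(\log(G\rho/\varepsilon))$ bits per sample in total suffice, in any dimension and without smoothness or strong convexity. The method is deterministic and solves a convex model problem locally at each iteration. The lower bound covers randomized protocols with unlimited local computation, even for losses with Lipschitz first and second derivatives. On a time-varying network with $m$ nodes and contraction parameters $\tau,\lambda$, an exchange takes $O(\frac\tau\lambda\log m)$ rounds. This factor is also necessary for worst-case placement of the data when $\lambda\le1/8$ and $m\ge21/\lambda^2$. Throughout, a bit is counted once, at the node that produces it.

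## I. Introduction

We study the training of a generalized linear model (GLM) by $m$ nodes of a time-varying network:

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n\varphi_j(a_j^\top x)+\psi(x).\tag{1}$$

Each of the $n$ samples belongs to one node. Sample $j$ consists of a feature vector $a_j$ and a scalar convex loss $\varphi_j$. The function $\psi$ is a common regularizer or constraint.

**Decentralized Newton.** Agafonov et al. [1] combine Cubic Newton [2] with consensus on iterates, gradients and Hessians. They obtain $O(\varepsilon^{-1/2})$ iterations for convex problems and an accelerated linear rate for strongly convex ones. Better acceleration can lower the exponent to $2/7$ [3], which is optimal for deterministic methods that see only a general second-order oracle [4].

**Shared features.** To avoid sending matrices, Section V of [1] adopts an idea from [5]. The features are communicated once, and afterwards a Hessian is described by the numbers $\varphi_j''(a_j^\top x)$. This shortens the messages and leaves the iterates unchanged. However, the nodes now know much more than an oracle would tell them, so [4] no longer applies. We ask how many iterations are needed in this setting.

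**Separable objectives.** Piecewise linear approximation of separable objectives is classical [6], [7]. The scaling method of [6] solves logarithmically many linear programs, on grids whose size grows with the number of variables and with the subdeterminants of the constraint matrix. For sums of $n$ terms of constant dimension, Dong et al. [8] use $\widetilde O(n\log(1/\varepsilon))$ subgradients, and [9] studies the corresponding bit complexity. These results bound the total work of a sequential procedure. For two processors and one variable, Tsitsiklis and Luo [10] achieve $O(\log(1/\varepsilon))$ bits by bisecting both the argument and the derivative. We extend that idea to arbitrarily many coupled margins. Our models are accurate relative to the length of the step, as in iterative refinement for $\ell_p$ regression [11].

**Lower bounds.** The multi-round bounds of [12] restrict the operations that a method may perform. Unrestricted bounds come from pointer games on trees [13] and, closest to our instance, from the two-curve intersection problem [14]. Their round-elimination arguments lose a factor polynomial in the number of messages. Here that loss would replace $\log b$ by $\log(b\log(1/\varepsilon))$, and we avoid it with a moment inequality. We also use the direct-sum method of [15]. Networks that delay information by order $1/\lambda$ and $\lambda^{-1}\log(m\lambda)$ were constructed for first-order lower bounds in [16] and [17], respectively.

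**Our contribution.** Table 1 compares the iteration counts.

| Method | Iterations | Sent per sample per iteration |
|---|---|---|
| Cubic Newton [1], convex | $O\big(\sqrt{\bar L_2D^3/\varepsilon}\big)$ | $O(1)$ reals |
| Accelerated [1], strongly convex | $O\big((1+\bar L_2\bar R/\bar\mu)^{1/3}\log\frac1\varepsilon\big)$ | $O(1)$ reals |
| Algorithm 1, convex | $O\big(1+\log\frac{G\rho}\varepsilon/\log b\big)$ | $b$ bits on average |
| Lower bound | $\Omega\big(\log\frac{G\rho}\varepsilon/\log b\big)$ | $b$ bits on average |

*Table 1. GLMs with shared features. In the rows from [1], $\bar L_2$ and $\bar\mu$ are the average Hessian-Lipschitz and strong convexity constants, and $D,\bar R$ bound distances to the solution. In Algorithm 1, $b\ge2^{18}$.*

- We give a method that converges linearly at a rate independent of the problem (Theorem 1). Over the whole run, an arbitrary private convex loss costs $O(\log(G\rho/\varepsilon))$ bits, the same order as one real label.
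- We prove a matching lower bound for arbitrary randomized protocols, including the network factor $\frac\tau\lambda\log m$ (Theorem 2). With one word of $b=\Theta(\log(G\rho/\varepsilon))$ bits per sample per iteration, the optimal iteration count is therefore $\Theta\big(\log\frac{G\rho}{\varepsilon}/\log\log\frac{G\rho}{\varepsilon}\big)$.

**Organization.** Section II states the model. Section III describes the method and its guarantees, and Section IV gives the lower bounds. Section V discusses limitations. The proofs are in the Appendix.

## II. Problem setup and notation

We write $\log$ for the binary logarithm. The matrix $A$ has rows $a_j^\top$, and $a_j^\top x$ is the *margin* of sample $j$. An $\varepsilon$-solution is a point with $f(x)-\min f\le\varepsilon$.

**Assumption 1 (Shared features, private losses).** The function $\psi$ is proper, closed and convex, has bounded domain, and is minimized at $0$. On its domain, $|a_j^\top x|\le\rho$ for all $j$. Each $\varphi_j$ is convex and $G$-Lipschitz on $[-\rho,\rho]$. All nodes know $A,\psi,\rho,G$ and the owner of each sample. Only its owner knows $\varphi_j$.

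This covers the GLMs of [1], with $\ell$ samples per node. Move the starting point to $0$, normalize the features, and multiply the losses by $\ell$. Let $\psi$ be the indicator of a ball of radius $D$ containing a solution. Then $\rho=D$, and $G$ bounds the slopes on $[-D,D]$.

In [1] the features are sent to neighbors, which on a complete graph gives Assumption 1. On other graphs, repeated mixing brings in the Hessians of distant nodes. Describing these by weights requires their features too, so we take all features to be known.

**Assumption 2 (Network, as in [1]).** Round $k$ has an undirected graph and a nonnegative doubly stochastic matrix $W^k$ supported on its edges and the diagonal. The product $\mathcal W$ of any $\tau$ consecutive matrices satisfies $\|\mathcal Wy\|\le(1-\lambda)\|y\|$ for all $y\perp\mathbf 1$.

Put
$$\Delta=\tau\lceil\lambda^{-1}\ln(2m)\rceil .$$

**Protocols.** In each round, each node may write a bit string. The string may depend arbitrarily on the node's losses, the strings it holds, and shared randomness. The node then passes all strings it holds to its current neighbors. At the end, a designated node outputs a point.

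Strings are self-delimiting. For fixed randomness, the string that a node may write ranges over a prefix-free set determined by the strings of earlier rounds. This set may consist of the empty string alone.

The *cost* is the worst-case total number of bits written. A protocol of cost $B$ thus has at most $2^B$ histories for fixed randomness. Relaying is free, so our lower bounds also hold when every transmission is charged. An *iteration* is one exchange in which every node's string reaches all nodes.

**Duality gap.** By rescaling, we take $G=\rho=1$ in the algorithm, the lemmas and the proofs of the theorems. Fix a subgradient $\varphi_j'(t)\in[-1,1]$ at each $t\in[-1,1]$. For $z,g\in[-1,1]$ define
$$\Phi_j(z,g)=\varphi_j(z)+\varphi_j^*(g)-zg,\qquad \varphi_j^*(g)=\max_{|t|\le1}\{gt-\varphi_j(t)\}.$$
Then $0\le\Phi_j\le4$ and $\Phi_j(0,0)\le1$. The function $\Phi_j$ is convex in each argument and satisfies
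$$\Phi_j(z,s)+\Phi_j(t,g)=\Phi_j(z,g)+\Phi_j(t,s)+(z-t)(g-s).\tag{2}$$
For $x\in\operatorname{dom}\psi$ and $g\in[-1,1]^n$, put
$$\Phi_0(x,g)=\psi(x)+\psi^*\big(-\tfrac1nA^\top g\big)+\tfrac1n\langle g,Ax\rangle\ge0,$$
$$\operatorname{Gap}(x,g)=\Phi_0(x,g)+\frac1n\sum_{j=1}^n\Phi_j(a_j^\top x,g_j).$$
The bilinear terms cancel, so $\operatorname{Gap}(x,g)$ is $f(x)$ plus a convex function of $g$. As it is nonnegative at a minimizer of $f$, we have $f(x)-\min f\le\operatorname{Gap}(x,g)$.

## III. Primal-Dual Bisection

**Local model of a loss.** A *grid* is a finite subset of $[-1,1]$ containing both endpoints. Its *cells* are the closed intervals between consecutive points. Each sample has a margin grid $Z_j$ and a slope grid $S_j$. The nodes learn only the comparisons
$$s\le\varphi_j'(z)\ ?\qquad (z\in Z_j,\ s\in S_j).\tag{3}$$

**Definition 1 (Staircase model).** For $z\in Z_j$, let $\gamma_j(z)$ be the largest element of $S_j$ not exceeding $\varphi_j'(z)$. The model $\hat\varphi_j:\mathbb R\to\mathbb R$ is the convex piecewise linear function with slope $\gamma_j(z_-)$ on each cell $[z_-,z_+]$ of $Z_j$. It has slope $-1$ to the left of $-1$ and slope $1$ to the right of $1$. Its additive constant is arbitrary.

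**Definition 2 (Refinement).** To refine a grid around a center $c$ with radius $u>0$, bisect violating cells until every cell $I$ satisfies
$$|I|\le\eta\,\big(\operatorname{dist}(c,I)+u\big).\tag{4}$$

**The method.** All nodes hold the same state and break ties by the same rule. We write $z^k=Ax^k$ and $\tilde z^k=A\tilde x^k$.

> **Algorithm 1: Primal-Dual Bisection**
>
> **Input:** $N\ge1$ and $\eta\in(0,2^{-9}]$. Set $\theta=1/(1+2\eta)$, $x^0=0$, $g^0=0$, $u_j^0=v_j^0=1$ and $Z_j=S_j=\{-1,1\}$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. For every $j$, refine $Z_j$ around $z_j^k$ with radius $u_j^k$. Refine $S_j$ around $g_j^k$ with radius $v_j^k$.
> 2. The owners announce the new comparisons (3), encoded as in Lemma 4.
> 3. Compute a minimizer $\hat x$ of $\psi(x)+\frac1n\sum_j\hat\varphi_j(a_j^\top x)$, together with $\hat g_j\in\partial\hat\varphi_j(a_j^\top\hat x)$ such that $-\frac1nA^\top\hat g\in\partial\psi(\hat x)$.
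> 4. Set
> $$(\tilde x^{k+1},\tilde g^{k+1})=(1-\theta)(x^k,g^k)+\theta(\hat x,\hat g),$$
> $$(x^{k+1},g^{k+1})=\eta(x^k,g^k)+(1-\eta)(\tilde x^{k+1},\tilde g^{k+1}).$$
> 5. Set $u_j^{k+1}=\eta\max\{u_j^k,|\tilde z_j^{k+1}-z_j^k|\}$ and $v_j^{k+1}=\eta\max\{v_j^k,|\tilde g_j^{k+1}-g_j^k|\}$.
>
> **Output:** $x^N$.

The pair in step 3 exists because $\psi$ is closed with bounded domain and the models are finite convex functions. Only step 2 uses the network.

Individual margins and slopes may jump far at any iteration, and step 5 then enlarges their radii. This keeps the number of new grid points small. The analysis shows that the resulting errors still decrease geometrically on average over the samples.

**Convergence analysis.** We first relate the model to the true loss.

**Lemma 1 (Model accuracy).** Let $\hat z\in[-1,1]$ and $\hat g\in\partial\hat\varphi_j(\hat z)$. There is $(z',g')\in[-1,1]^2$ with $\Phi_j(z',g')=0$ such that $\hat z,z'$ share a cell of $Z_j$ and $\hat g,g'$ share a cell of $S_j$.

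Put $(\tilde x^0,\tilde g^0)=(0,0)$. For a fixed $k$, step 4 gives $(x^k,g^k)=\sum_{i=0}^kw_i(\tilde x^i,\tilde g^i)$, with $w_0=\eta^k$ and $w_i=(1-\eta)\eta^{k-i}$ for $i\ge1$. Define
$$\mathcal E_k=4\eta^k+\sum_{i=0}^kw_i\operatorname{Gap}(\tilde x^i,\tilde g^i).$$
Then $\mathcal E_0\le5$, and $\operatorname{Gap}(x^k,g^k)\le\mathcal E_k$ by convexity.

**Lemma 2 (Gap near the iterate).** The box $[z_j^k-u_j^k,z_j^k+u_j^k]\times[g_j^k-v_j^k,g_j^k+v_j^k]$ lies in $[-1,1]^2$. If $M_j^k$ is the maximum of $\Phi_j$ on it, then $\frac1n\sum_jM_j^k\le4\mathcal E_k$.

**Lemma 3 (Contraction).** For every $k$, $\mathcal E_{k+1}\le181\eta\,\mathcal E_k$.

**Lemma 4 (Communication complexity).** After $N$ iterations, each grid has at most $5N\eta^{-1}\log(1/\eta)$ points. The comparisons for sample $j$ can be announced online using at most $4(|Z_j|+|S_j|)$ bits in total. Under Assumption 2, each iteration takes at most $\Delta$ rounds.

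**Theorem 1 (Convex case).** Let Assumptions 1 and 2 hold, let $b\ge2^{18}$, and set $\eta=b^{-1/2}$. After $N$ iterations of Algorithm 1, every node holds $x^N$, and
$$f(x^N)-\min f\le5G\rho\,b^{-N/12}.$$
The run takes at most $N\Delta$ rounds. For each sample it uses at most $bN$ bits and at most $bN$ subgradient evaluations.

With constant $b$, the method reaches accuracy $\varepsilon<G\rho/2$ in
$$O\Big(\frac\tau\lambda\,\log(2m)\,\log\frac{G\rho}\varepsilon\Big)$$
rounds. For smooth strongly convex problems, Newton's method can finish the run.

**Corollary 1 (Strongly convex case).** Under Assumptions 1 and 2, let $\psi$ be a ridge penalty plus the indicator of a ball containing the unconstrained minimizer. Suppose that the objective without the indicator is $\mu$-strongly convex with $L_2$-Lipschitz Hessian on $\mathbb R^d$. Then an $\varepsilon$-solution of the unconstrained problem is found in
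$$O\Big(\log\big(2+G\rho L_2^2/\mu^3\big)+\log\log\big(4+\mu^3/(L_2^2\varepsilon)\big)\Big)$$
iterations. The second term counts Newton steps, each exchanging two exact reals per sample.

## IV. Lower Bounds

Let $n=2d$, and let each coordinate vector of $\mathbb R^d$ occur twice as a feature. We consider two placements of the samples.

- **(a) Equal data sets.** The number $m$ is even and each node owns $n/m$ samples. Each half of the nodes owns one copy of every feature. The graph is complete, so an iteration is one round.
- **(b) Distant data sets.** Nodes $1$ and $m$ each own one copy of every feature. The network is that of Lemma 7 below, with any $\tau\ge1$, $\lambda\le1/8$ and $m\ge21/\lambda^2$.

Call a loss on $\mathbb R$ *regular* if $|\varphi'|\le G$, $0\le\varphi''\le G/\rho$, and $\varphi''$ is $(G/\rho^2)$-Lipschitz.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $\psi\ge0$, with $\psi\le\nu$ on $[0,\rho]^d$. Suppose that a protocol of cost $B$ returns an $\varepsilon$-solution with probability at least $2/3$ for all regular losses.

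1. Let $b\ge2$, let $N\ge1$ be an integer, and let $B\le bnN$. If the protocol uses at most $N$ rounds in setting (a), or at most $N\Delta$ rounds in setting (b), then
$$\varepsilon+\nu\ge G\rho\,b^{-CN}.$$
2. In either setting and for any number of rounds,
$$B\ge\frac n{192}\Big(\log\frac{G\rho}{\varepsilon+\nu}-43\Big).$$

If $\psi$ is the indicator of $[-\rho,\rho]^d$, then $\nu=0$ and Assumption 1 holds. Hence the iteration and round counts in Theorem 1 are optimal up to absolute factors. For constant $b$, so is its total number of bits.

The choice $\psi=0$ gives unconstrained convex problems with Lipschitz gradients and Hessians, as in [1]. The choice $\psi=\frac\mu2\|x\|^2$ gives $\nu=\mu d\rho^2/2$. For fixed $b$, a logarithmic dependence on $1/\mu$ is therefore unavoidable in the strongly convex case.

**Proof outline.** We reduce from a two-player game.

**Definition 3 (Tree game).** Consider the tree of words of length at most $r$ over $\{0,\dots,K-1\}^2$. At each internal vertex $v$, Alice holds a digit $X_v$ and Bob holds a digit $Y_v$. All digits are independent and uniform. The *target* is the leaf reached from the root by moving from each vertex $v$ to its child $(X_v,Y_v)$. The players send finite messages in a fixed order, using private randomness. Their answer is a function of the transcript $\Pi$.

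**Lemma 5 (Depth of the game).** Let $p\ge2$ be an integer and $K=p^6$. Suppose that a protocol with $t$ messages finds the target with probability at least $1/3$. Let $I=I(X,Y;\Pi)$ be its mutual information in bits. Then
$$r\le3t+3+6(I+1)/p.$$

The branching $K$ does not grow with the number of messages. This is what gives the correct bound for small $b$.

**Lemma 6 (Embedding).** Let $K\ge3$, $r\ge1$ and $\omega=1/(2K^2)$. There are regular losses $\varphi^X$ and $\varphi^Y$, depending only on $X$ and on $Y$ respectively, and a fixed map from $\mathbb R$ to the leaves, with the following properties. The function $\frac12(\varphi^X+\varphi^Y)$ has a minimizer in $[0,1]$. It exceeds its minimum by at least $\omega^{4r}/32$ at every point not mapped to the target.

The last lemma is a version of the delay bound in [17]. We give a short construction adapted to Assumption 2.

**Lemma 7 (Slow network).** Let $\tau\ge1$, $\lambda\le1/8$ and $m\ge21/\lambda^2$. There is a network satisfying Assumption 2 whose rounds split into periods of length at least $\Delta/136$. Nothing written by node $1$ during a period influences node $m$ during that period.

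## V. Conclusion and Discussion

Once the features of a GLM are common knowledge, the polynomial iteration counts of decentralized Newton methods can be replaced by logarithmic ones. At a given number of bits per sample, no protocol improves on this by more than a constant factor in the worst case.

The result concerns communication after the features have been shared. We do not charge for that initial step or for the model problem in step 3. The bit budget is averaged over iterations, and on a sparse network one edge may relay the strings of all nodes. The constants are large and unoptimized, and the constants in the two exponents do not match. We also do not claim that the $\log\log$ term in Corollary 1 is optimal.

It remains open whether a constant number of bits per sample suffices in every iteration, rather than on average. A further question is the optimal trade-off under a bandwidth limit on each edge.

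## References

[1] A. Agafonov, A. Novitskii, A. Rogozin, Y. Sokolov, D. Kamzolov, A. G. Dyakonov, M. Takáč, A. Gasnikov. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.

[2] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[3] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[4] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[5] R. Islamov, X. Qian, P. Richtárik. Distributed second order methods with fast rates and compressed communication. ICML, 2021.

[6] D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 1990.

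[7] D. Bertsekas, H. Yu. A unifying polyhedral approximation framework for convex optimization. *SIAM J. Optim.*, 2011.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[11] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[13] H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication and the complexity of set disjointness. STOC, 2001.

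[14] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[15] A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.

[16] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[17] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

[18] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory*, 1975.

[19] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

## Appendix: Proofs

### A. Proofs for Primal-Dual Bisection

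We omit the index $j$ when a single sample is considered.

**Proof of Lemma 1.** If $\hat z=-1$, then $\hat g\le\gamma(-1)\le\varphi'(-1)$. Hence $\Phi(-1,\hat g)=0$, and we take $(z',g')=(\hat z,\hat g)$.

Otherwise $\hat z\in(z_-,z_+]$ for a cell $[z_-,z_+]$. Then $\hat g\ge\gamma(z_-)$, and either $z_+=1$ or $\hat g\le\gamma(z_+)\le\varphi'(z_+)$.

If $\hat g\le\varphi'(z_-)$, take $(z',g')=(z_-,\varphi'(z_-))$. The two slopes share a cell because $S$ has no point in $(\gamma(z_-),\varphi'(z_-)]$.

If $\hat g>\varphi'(z_-)$, the concave function $t\mapsto\hat gt-\varphi(t)$ attains its maximum over $[-1,1]$ at some $z'\in[z_-,z_+]$. Take $g'=\hat g$. ∎

**Proof of Lemma 2.** Unrolling step 5 gives
$$u^k=\max\Big\{\eta^k,\ \max_{0\le i<k}\eta^{k-i}|\tilde z^{i+1}-z^i|\Big\}.$$
We claim that each endpoint $z^k\pm u^k$ is a convex combination of some point of $[-1,1]$ and of $\tilde z^1,\dots,\tilde z^k$, with weights at most $2w_0,2w_1,\dots,2w_k$.

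If $u^k=\eta^k=w_0$, replace $\tilde z^0=0$ by $\pm1$ in $z^k=\sum_lw_l\tilde z^l$.

Otherwise the endpoints are $z^k\pm\eta^{k-i}(z^i-\tilde z^{i+1})$ for some $i<k$. We have
$$\eta^{k-i}z^i=\sum_{l\le i}w_l\tilde z^l,\qquad \sum_{l\le i}w_l=\eta^{k-i}\le w_{i+1}.$$
The endpoints therefore arise by doubling or deleting $w_0,\dots,w_i$ and compensating in $w_{i+1}$. This proves the claim.

The same argument applies to $g^k\pm v^k$, so the box lies in the square. By separate convexity, $M_j^k$ is attained at a corner. Expand both coordinates of that corner. The terms involving index $0$ have total weight at most $4w_0$, and $\Phi_j\le4$. Thus
$$M_j^k\le16\eta^k+4\sum_{i,l\ge1}w_iw_l\,\Phi_j(\tilde z_j^i,\tilde g_j^l).$$
The average over $j$ of $\Phi_j(\tilde z_j^i,\tilde g_j^l)$ is at most $\operatorname{Gap}(\tilde x^i,\tilde g^l)$. Since the gap is a function of $x$ plus a function of $g$,
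$$\sum_{i,l\ge0}w_iw_l\operatorname{Gap}(\tilde x^i,\tilde g^l)=\sum_{i\ge0}w_i\operatorname{Gap}(\tilde x^i,\tilde g^i).$$
All these gaps are nonnegative, so the average of $M_j^k$ is at most $4\mathcal E_k$. ∎

**Proof of Lemma 3.** Fix a sample. Write $(z,g)$, $u$, $v$ and $M$ for its center, radii and box maximum at iteration $k$. Write $(\hat z,\hat g)$ and $(\tilde z,\tilde g)$ for its margin and slope in steps 3 and 4. Take $(z',g')$ from Lemma 1 and put
$$a=z'-z,\qquad c=g'-g,\qquad \Omega=(|a|+u)(|c|+v),\qquad P=(\hat z-z)(\hat g-g).$$
By (4),
$$|\hat z-z'|\le\eta(|a|+u),\qquad|\hat g-g'|\le\eta(|c|+v).\tag{5}$$

*Step 1: bounding $\Omega$.* Since $\Phi(z',g')=0$, identity (2) gives, for every $(t,s)$ in the box,
$$0\le\Phi(z',s)+\Phi(t,g')\le M+(z'-t)(g'-s)\le M+\Omega.\tag{6}$$
Take $(t,s)$ to be the center, and then the midpoints of the sides. This gives
$$|ac|\le ac+2M,\qquad |a|v\le ac+M,\qquad u|c|\le ac+M.$$
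Identity (2) also gives $uv\le\Phi(z+u,g)+\Phi(z,g+v)\le2M$. Adding the four bounds, $\Omega\le3ac+6M$.

By (5), $|P-ac|\le(2\eta+\eta^2)\Omega\le3\eta\Omega$. Since $9\eta\le1/2$, we conclude that
$$\Omega\le6P+12M.\tag{7}$$

*Step 2: the damped point.* By (5), $\hat z-z=(1+e_1)a+e_2u$ for some $|e_1|,|e_2|\le\eta$. Put
$$\alpha=1-\theta(1+e_1)=\theta(2\eta-e_1)\in[\theta\eta,3\eta].$$
Then $\tilde z=(1-\alpha)z'+\alpha t$, where $t=z+\theta e_2u/\alpha$ satisfies $|t-z|\le u$. In the same way, $\tilde g=(1-\beta)g'+\beta s$ with $0<\beta\le3\eta$ and $|s-g|\le v$. Separate convexity, (6) and (7) yield
$$\begin{aligned}\Phi(\tilde z,\tilde g)&\le\beta\,\Phi(z',s)+\alpha\,\Phi(t,g')+\alpha\beta\,\Phi(t,s)\\&\le3\eta(M+\Omega)+9\eta^2M\le18\eta P+40\eta M.\end{aligned}\tag{8}$$

*Step 3: averaging over the samples.* Let $\bar P$ be the average of $P$ over the samples, and let $\Phi_0^k=\Phi_0(x^k,g^k)\le\mathcal E_k$. The optimality condition in step 3 of the algorithm says that $\Phi_0(\hat x,\hat g)=0$. Therefore
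$$0\le\Phi_0(\hat x,g^k)+\Phi_0(x^k,\hat g)=\Phi_0^k-\bar P.$$
Convexity of $\psi$ and $\psi^*$, with the bilinear term expanded, gives
$$\Phi_0(\tilde x^{k+1},\tilde g^{k+1})\le(1-\theta)\Phi_0^k-\theta(1-\theta)\bar P.$$
Add the average of (8) and apply Lemma 2. Since $1-\theta\le2\eta$, the coefficient of $\bar P$ lies in $[0,18\eta]$. Using $\bar P\le\Phi_0^k$, we get
$$\operatorname{Gap}(\tilde x^{k+1},\tilde g^{k+1})\le20\eta\,\Phi_0^k+160\eta\,\mathcal E_k\le180\eta\,\mathcal E_k.$$
Finally, $\mathcal E_{k+1}=\eta\mathcal E_k+(1-\eta)\operatorname{Gap}(\tilde x^{k+1},\tilde g^{k+1})\le181\eta\,\mathcal E_k$. ∎

**Proof of Lemma 4.** *Grid size.* We treat $Z$; the proof for $S$ is the same. For $k\ge1$, steps 4 and 5 give
$$u^k\ge\eta u^{k-1},\qquad|z^k-z^{k-1}|\le u^k/\eta.$$
Call a length $h\in\{2,1,\frac12,\dots\}$ *active* at iteration $k$ if $h>\eta u^k$. If a cell of length $h$ is bisected at iteration $k$, then $h$ is active and the cell lies in the window $[z^k-2h/\eta,z^k+2h/\eta]$.

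Cells of equal length have disjoint interiors. So the number of bisections at length $h$ is at most $1/h$ times the measure of the union of its active windows. We bound what iteration $k$ adds to this count.

- At most $\log(1/\eta)+1$ lengths lie in $(\eta u^k,u^k]$. Each adds at most $4/\eta$.
- If $k\ge1$ and $h>u^k$, then $h$ was active at iteration $k-1$. Its window has moved by at most $u^k/\eta$, so it adds at most $u^k/(\eta h)$. These terms sum to at most $2/\eta$.
- If $k=0$, the only length above $u^0$ is $2$. It adds at most $4/\eta$.

Hence $|Z|\le2+4N\eta^{-1}(\log(1/\eta)+2)\le5N\eta^{-1}\log(1/\eta)$, as $\eta\le2^{-9}$.

*Encoding.* Merge the two sorted grids so that $s$ precedes $z$ exactly when $s\le\varphi'(z)$. This is possible because $\varphi'$ is nondecreasing. The resulting word in the letters $\mathsf Z,\mathsf S$ determines (3). The initial word has length four and is specified by two bits.

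Insert the new points one at a time in a fixed order. A new letter falls between its two neighbors of the same type. These are separated by a run of $l\ge0$ letters of the other type. The new letter splits that run into lengths $i$ and $l-i$. Put $y=1+\min\{i,l-i\}$. The owner announces the nearer end of the run, followed by $y$ in the Elias gamma code [18]. This takes at most $2+2\log y$ bits.

Let $\Psi$ be the sum of $\log(1+\text{length})$ over the maximal runs of the word. If $y=1$, an existing run grows and $\Psi$ increases. Otherwise $\Psi$ increases by
$$\log\frac{2(1+i)(1+l-i)}{1+l}\ge\log y.$$
Always $0\le\Psi\le|Z|+|S|$, so $\sum\log y\le|Z|+|S|$. The total is at most $4(|Z|+|S|)$ bits. The number of insertions is known to all nodes, so the strings are self-delimiting.

*Rounds.* Apply Assumption 2 to $e_i-\mathbf 1/m$. Every entry of a product of $\Delta$ consecutive mixing matrices is within $(1-\lambda)^{\Delta/\tau}\le1/(2m)$ of $1/m$, and hence positive. Thus every ordered pair of nodes is joined by a time-respecting path within these rounds, and relaying delivers all strings. ∎

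**Proof of Theorem 1.** For $\eta\le2^{-9}$ we have $181\le2^{7.5}\le\eta^{-5/6}$, so $181\eta\le\eta^{1/6}=b^{-1/12}$. Lemma 3 gives
$$f(x^N)-\min f\le\mathcal E_N\le5b^{-N/12}.$$
By Lemma 4, a sample costs at most $40N\eta^{-1}\log(1/\eta)\le N\eta^{-2}=bN$ bits. Its subgradient is evaluated once at each point of $Z_j$. Rescaling multiplies the error by $G\rho$. ∎

**Proof of Corollary 1.** Let $f$ now denote the unconstrained objective and $x^*$ its minimizer. Run Algorithm 1 to accuracy $\mu^3/(2L_2^2)$. Strong convexity gives $e:=L_2\|x-x^*\|/(2\mu)\le1/2$.

From the numbers $\varphi_j'(a_j^\top x)$ and $\varphi_j''(a_j^\top x)$, every node computes the Newton iterate $x^+$. The standard Taylor estimates give $e^+\le e^2$ and $\|\nabla f(x^+)\|\le\frac{L_2}2\|x^+-x\|^2$. Since $\|x^+-x\|\le3\mu e/L_2$,
$$f(x^+)-f(x^*)\le\frac{\|\nabla f(x^+)\|^2}{2\mu}\le\frac{81\mu^3e^4}{8L_2^2}.$$
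After $k$ Newton steps $e\le2^{-2^k}$, which proves the claim. ∎

### B. Proofs for the Lower Bounds

We need a dual form of Rosenthal's inequality [19], which we prove for completeness.

**Lemma 8.** Let $p\ge2$ be an integer and $q=p/(p-1)$. On a finite probability space, let $\xi_1,\dots,\xi_K$ be independent, and let $F\ge0$ satisfy $\|F\|_q\le1$. Put $F_c=\mathbb E[F\mid\xi_c]$ and $e_c=(F_c-p)_+$. Then
$$\frac1K\sum_c\|e_c\|_q\le pK^{-1/2}.$$

*Proof.* The variables $h_c=e_c^{q-1}$ are independent. Put
$$T_1=\sum_c\mathbb Eh_c,\qquad T_p=\sum_c\mathbb Eh_c^p=\sum_c\mathbb Ee_c^q,\qquad \Lambda=T_1+T_p^{1/p}.$$
Interpolation between the $L^1$ and $L^p$ norms gives $\sum_c\mathbb Eh_c^k\le\Lambda^k$ for $1\le k\le p$.

Expand $\mathbb E(\sum_ch_c)^p$ and group the terms by the pattern of equal indices. There are at most $p^p$ patterns. By independence, each contributes at most $\Lambda^p$. Hence $\|\sum_ch_c\|_p\le p\Lambda$, and Hölder's inequality gives
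$$T_p+pT_1=\sum_c\mathbb E[F_ch_c]=\mathbb E\Big[F\sum_ch_c\Big]\le pT_1+pT_p^{1/p}.$$
Thus $T_p^{1/q}\le p$. Finally, $\frac1K\sum_c\|e_c\|_q\le(T_p/K)^{1/q}\le pK^{-1/2}$, because $q\le2$. ∎

**Proof of Lemma 5.** Let $q=p/(p-1)$. A protocol is specified by the law of each message given the speaker's input and the earlier messages. Its transcript probabilities therefore factor as $\Pr(\pi\mid X,Y)=\alpha_\pi(X)\beta_\pi(Y)$.

For a probability distribution $Q$ on transcripts, define the *score*
$$\sigma(X,Y)=\sum_{\pi\text{ whose answer is the target}}Q(\pi)^{1/p}\Pr(\pi\mid X,Y)^{1/q}.$$
By Hölder's inequality, $\sigma\le1$.

Let $U(r,t)$ be the supremum of $\mathbb E\sigma$ over all $Q$ and all $t$-message protocols for depth $r$. Let $V(r,t)$ be the supremum of $\mathbb E[F\sigma]$, where in addition $F\ge0$ is a function of one player's input with $\|F\|_q\le1$. Both are at most $1$. The target is uniform, so $U(r,0)\le K^{-2r}$.

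*Removing a message.* We claim that
$$U(r,t+1)\le V(r,t).\tag{9}$$
Suppose that Alice sends the first message $M$; the other case is symmetric. Then
$$\sigma=\sum_MQ(M)^{1/p}\Pr(M\mid X)^{1/q}\sigma_M,$$
where $\sigma_M$ is the score of the remaining protocol with respect to $Q(\cdot\mid M)$. The function $\Pr(M\mid X)^{1/q}$ has $L^q$ norm $\Pr(M)^{1/q}$. Hence
$$\mathbb E\sigma\le V(r,t)\sum_MQ(M)^{1/p}\Pr(M)^{1/q}\le V(r,t).$$

*Removing a level.* We claim that
$$V(r+1,t)\le p\,U(r,t)+p^{-2}V(r,t).\tag{10}$$
By symmetry, let $F$ depend on Alice's input. Condition on her root digit $a$. The conditional $L^q$ norms of $F$ average to at most $1$. By homogeneity, it suffices to treat a fixed $a$ with conditional norm $1$.

For each digit $c$, let $X^c,Y^c$ be the inputs in the subtree of the child $(a,c)$. Put $F_c=\mathbb E[F\mid X^c]$. Define a protocol for depth $r$ on the inputs $X^c,Y^c$ as follows.

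- Alice privately samples the rest of her input, with density $F/F_c$ relative to the uniform law. Where $F_c=0$, she samples uniformly.
- Bob sets his root digit to $c$ and samples his other digits uniformly.
- They run the original protocol and delete the first letter of its answer.

In the new protocol, the factors $\alpha_\pi$ and $\beta_\pi$ are replaced by their averages over these samples. Let $\sigma_c$ be its score with the same $Q$. A correct original answer stays correct, and $y\mapsto y^{1/q}$ is concave. Therefore
$$\mathbb E[F\sigma\mid Y_{\rm root}=c]\le\mathbb E[F_c\sigma_c]\le p\,U(r,t)+\|(F_c-p)_+\|_q\,V(r,t).$$
The inputs $X^c$ are independent. Averaging over $c$ and applying Lemma 8 with $K=p^6$ gives (10).

*Solving the recursion.* We show by induction on $t$ that $U(r,t)\le p^{3t-r}$ for all $r$. This holds for $t=0$. Assume it for $t$. Then $V(r,t)\le p^{3t+3-r}$ by induction on $r$: the case $r=0$ is clear, and (10) gives
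$$V(r+1,t)\le2p^{3t+1-r}\le p^{3t+2-r}.$$
Now (9) proves the claim for $t+1$.

*From information to score.* Let $Q$ be the law of $\Pi$, and put $\iota=\log\big(\Pr(\Pi\mid X,Y)/Q(\Pi)\big)$. Then $\mathbb E\iota=I$. Since $(\log y)_+\le y$ for $y>0$, we have $\mathbb E\iota_-\le\mathbb E2^{-\iota}\le1$. Hence $\mathbb E\iota_+\le I+1$.

By Markov's inequality, $\iota>6(I+1)$ has probability at most $1/6$. So with probability at least $1/6$, the answer is correct and $\iota\le6(I+1)$. It follows that
$$p^{3t-r}\ge\mathbb E\sigma=\mathbb E\big[\mathbf 1_{\rm correct}\,2^{-\iota/p}\big]\ge\tfrac16\,2^{-6(I+1)/p}.$$
Take logarithms and use $\log p\ge1$. ∎

**Proof of Lemma 6.** Put $H=K^2$ and identify the letter $(a,c)$ with $a+Kc\in\{0,\dots,H-1\}$. To the leaf $i=(i_1,\dots,i_r)$ assign the interval of length $\omega^r$ with left endpoint $\sum_k2i_k\omega^k$.

Since $2H\omega=1$, backward induction on $k$ shows that the leaves with a given prefix of length $k$ span at most $\omega^k$. Hence the intervals lie in $[0,1]$ in lexicographic order. Consecutive leaves that first differ at level $k$ are separated by a gap of length at least $\omega^k$.

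On the interval of leaf $i$, define
$$(\varphi^X)'=\sum_{k=1}^r\omega^{3k}\big(i_k-2X_{i_{<k}}\big),\qquad(\varphi^Y)'=\sum_{k=1}^r\omega^{3k}\big(i_k-2KY_{i_{<k}}\big).$$
Every bracket lies in $[-2H,H]$, so both slopes have absolute value at most $1$.

Consider consecutive leaves that first differ at level $k$. The earlier brackets agree, bracket $k$ increases by $1$, and each later bracket changes by at most $3H$. As $3H\omega^3/(1-\omega^3)\le1/2$, each slope increases by an amount in $[\omega^{3k}/2,\,2\omega^{3k}]$.

Across each gap, interpolate the slopes by an affine copy of $3s^2-2s^3$, $s\in[0,1]$. Beyond the extreme leaves, keep the slopes constant. The second derivatives are then continuous and nonnegative. They are bounded by $3\omega^2\le1$ and are Lipschitz with constant $12\omega\le1$. So both losses are regular.

On leaf $i$, the mean of the two slopes is
$$\sum_k\omega^{3k}\big(i_k-X_{i_{<k}}-KY_{i_{<k}}\big).$$
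This vanishes on the target interval, which therefore consists of minimizers.

Map each real number to a nearest leaf interval, breaking ties by a fixed rule. A point not mapped to the target lies at least halfway across an adjacent gap. By convexity, its excess value is at least
$$\frac{\omega^{3r}}2\,\omega^r\int_0^{1/2}(3s^2-2s^3)\,ds=\frac3{64}\,\omega^{4r}\ge\frac{\omega^{4r}}{32}.\qquad∎$$

**Proof of Lemma 7.** Put
$$m_0=\lceil1/\lambda\rceil,\qquad m_{t+1}=m_t+\lceil16\lambda m_t\rceil,\qquad J=\Big\lceil\frac{\ln m}{68\lambda}\Big\rceil.$$
Then $m_0\le\sqrt m/4$ and $m_{t+1}\le(1+17\lambda)m_t$. Hence $m_J\le\frac{25}8m_0m^{1/4}<m$.

For $0\le t<J$, take the union of the cliques on $\mathcal A=\{1,\dots,m_{t+1}\}$ and $\mathcal B=\{m_t+1,\dots,m\}$. Let $P_{\mathcal A}$ average the coordinates in $\mathcal A$ and fix the others, and define $P_{\mathcal B}$ likewise. The matrix $W_t=\frac12(P_{\mathcal A}+P_{\mathcal B})$ is symmetric, nonnegative, doubly stochastic and positive semidefinite.

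Let $y\perp\mathbf 1$. Let $\bar y_{\mathcal A},\bar y_{\mathcal B}$ be its means on the two sets. Let $V_{\mathcal A},V_{\mathcal B}$ be the sums of squared deviations from these means over the respective sets. The sets share at least $16\lambda m_t$ nodes, so
$$16\lambda m_t(\bar y_{\mathcal A}-\bar y_{\mathcal B})^2\le2(V_{\mathcal A}+V_{\mathcal B}).$$
Using $\lambda\le1/8$, we obtain
$$\begin{aligned}\|y\|^2\le\sum_i(y_i-\bar y_{\mathcal B})^2&\le V_{\mathcal B}+2V_{\mathcal A}+2m_t(\bar y_{\mathcal A}-\bar y_{\mathcal B})^2\\&\le\frac{V_{\mathcal A}+V_{\mathcal B}}{2\lambda}=\frac{y^\top(I-W_t)y}\lambda .\end{aligned}$$
Hence $\|W_ty\|\le(1-\lambda)\|y\|$ for all $y\perp\mathbf 1$.

A period uses $W_0,\dots,W_{J-1}$, each followed by $\tau-1$ rounds without edges. Any $\tau$ consecutive rounds contain exactly one $W_t$, so Assumption 2 holds. Also $\Delta\le2\tau\lambda^{-1}\ln m\le136\,\tau J$.

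Under $W_t$, nodes with index above $m_{t+1}$ hear only from nodes with index above $m_t$. So within a period, the influence of node $1$ stays in $\{1,\dots,m_J\}$. ∎

**Proof of Theorem 2.** Put $\varepsilon'=\varepsilon+\nu$. Suppose that $K\ge3$ and $r\ge1$ satisfy
$$\varepsilon'\le\omega^{4r}/128,\qquad\omega=1/(2K^2).\tag{11}$$
Draw $d$ independent tree games $(X^{(j)},Y^{(j)})$. Give the two samples with feature $e_j$ the losses that Lemma 6 builds from game $j$. Alice plays the owners of the first copies, and Bob plays the owners of the second copies. By averaging, we may fix the shared randomness so that the protocol succeeds with probability at least $2/3$ on this distribution.

*Many games are solved.* The loss part of (1) has a minimizer in $[0,1]^d$. So an $\varepsilon$-solution of (1) is an $\varepsilon'$-solution for the loss part. By Lemma 6 and (11), at least $3/4$ of its coordinates are mapped to their targets. The success probabilities of the $d$ games therefore average at least $1/2$. Hence at least $d/4$ games have success probability at least $1/3$. Call these games *good*.

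*Two-player simulation.* In setting (a), each round is simulated by one message from each player.

In setting (b), the strings of nodes without samples are functions of the strings of nodes $1$ and $m$. By Lemma 7, Bob can compute everything that node $m$ writes in a period from his input and the earlier periods. He sends this as one message. Alice then computes and sends everything that node $1$ writes in that period.

In both settings the transcript $\Pi$ has entropy at most $B$, and one of the players can compute the output.

*Part 1.* The simulation uses at most $2N'$ messages, where $N'=N$ in (a) and $N'=136N$ in (b). Choose
$$p=\lceil2^{10}b\rceil,\qquad K=p^6,\qquad r=27N',$$
and suppose that (11) holds. Since the games are independent,
$$\sum_jI(X^{(j)},Y^{(j)};\Pi)\le B\le2bdN'.$$
So some good game $j$ has $I(X^{(j)},Y^{(j)};\Pi)\le8bN'$.

The players can solve this single game by privately sampling their inputs to all the others and running the simulation. One further message announces the leaf assigned to the $j$-th output coordinate. It adds at most $\log K^{2r}=12r\log p$ bits of information. Lemma 5 with $t=2N'+1$ gives
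$$r\le6N'+6+\frac{48bN'+6}p+\frac{72\log p}p\,r\le13N'+\frac r2,$$
where we used $p\ge2^{10}b\ge2^{11}$. This contradicts $r=27N'$.

Thus (11) fails. Since $p\le b^{12}$ and $\omega\ge p^{-13}$,
$$\varepsilon'>\omega^{108N'}/128\ge b^{-17000N'}.$$
This proves part 1 with $C=136\cdot17000$.

*Part 2.* Take $r=1$ and $K=\lfloor(2^{11}\varepsilon')^{-1/8}\rfloor$. If $K<3$, then $\log(1/\varepsilon')<43$ and the claim is trivial. Otherwise (11) holds.

Suppose that Alice computes the output; the other case is symmetric. Let $\mathbf X$ be her entire input. In each good game, she recovers Bob's digit with probability at least $1/3$. Independence and Fano's inequality give
$$B\ge\sum_jI(Y^{(j)};\Pi\mid\mathbf X)\ge\frac d4\Big(\frac13\log K-1\Big).$$
Since $\log K\ge\big(\log(1/\varepsilon')-19\big)/8$ and $n=2d$, we obtain
$$B\ge\frac n{192}\Big(\log\frac1{\varepsilon'}-43\Big).\qquad∎$$
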